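\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Positional Loss Reweighting in Causal Residual Transformers on Long Mixing Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huan and Yuan proposed to balance the adjoint-energy influence density of a causal Transformer by reweighting the loss across positions. We study the best that nonnegative weights can do for their architecture, which has no positional encoding. The network is fixed, the tokens are stationary and weakly mixing, the label noise is nondegenerate, and the context length tends to infinity. The density can be made asymptotically uniform if and only if no term of the limiting adjoint contains more than one causal averaging. When these terms are nonnegatively correlated, we determine the optimal imbalance up to absolute constants and obtain a cube-root law: a large unweighted imbalance $D_0$ cannot be reduced below $(3\cdot2^{-10/3}-o(1))D_0^{1/3}$. Explicit one-head networks of width four attain both the exponent and the constant. Other such networks show that the correlation hypothesis cannot be dropped. The small-step, unclipped form of the proposed multiplicative rule converges whenever each loss term is sensitive to its own token, but under the correlation hypothesis it gains at most an absolute constant factor. Training for a fixed time with bounded weights does not avoid these limits.
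\end{abstract}

\noindent\textbf{Keywords:} positional influence density; Lost-in-the-Middle; loss reweighting; causal masking; Volterra adjoint; lower bounds.\par
\smallskip
\noindent\textbf{MSC 2020:} 68T07; 45D05; 26D15.

\section{Introduction}

Language models often use the ends of a long context better than its middle \cite{liu}. Huan and Yuan \cite{hy} measure this bias by the \emph{positional influence density}, the normalized expected squared gradient of the loss with respect to each input token. Their Algorithm~2 tries to flatten it by giving each position a loss weight and raising the weight wherever the influence is too low. They give no guarantee for this rule. In their simulation it lowers the squared distance from uniformity only from $9.25$ to $8.53$, which they attribute to the small adjustable share of the loss. This leaves the following question.
\begin{quote}
If every loss weight is adjustable and is chosen optimally, how close to uniform can the influence density be made, and does the multiplicative rule get there?
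\end{quote}

We answer it in the long-context limit, for a fixed nonlinear Transformer without positional encoding that predicts the next token of a mixing source with nondegenerate label noise. Reweighting can cancel one causal averaging but never two. Under a non-cancellation hypothesis, the best weights take at most the cube root of the imbalance, up to a constant, whereas the small-step, unclipped multiplicative rule gains only a constant factor. The lower bounds cover all nonnegative weights, including those that oscillate, concentrate, or depend on the context length.

\subsection{Relation to prior work and novelty}

\paragraph{Structural theories of position bias.}
Wu et al.\ \cite{wu} and Herasimchyk et al.\ \cite{heras} derive position bias from attention rollout. Chowdhury \cite{chowdhury} shows that iterated Ces\`aro averaging produces powers of the logarithm of position, and asks whether targeted loss weighting can overcome the resulting bias. Duerinckx, Geshkovski and Rossi \cite{dgr} derive a Volterra--Hardy equation for a causal particle model and solve it with a modified Bessel kernel. The logarithmic coordinate and these special kernels come from the last two papers.

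\paragraph{Long-context limits of attention.}
Masked attention is treated as a function of the prefix distribution in \cite{castin,furuya}. Our limiting forward recursion on token types is close to the corpus mean field of Adler, Byers and Crovella \cite{adler}, who find that their mean field describes language models early in training. The consistency theorem of \cite{hy} assumes that tokens sample a smooth curve. We need a limit for random tokens that includes the backward pass and is uniform in the loss weights.

\paragraph{Remedies and reweighting.}
Attention calibration \cite{hsieh} and exchangeable self-distillation \cite{ma} change the model or the data, so our bounds do not apply to them. Byrd and Lipton \cite{byrd} observed that the effect of example weights fades during training. Proposition~\ref{prop:training} has a similar conclusion for positional weights, but its cause is stationarity.

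\paragraph{Novelty statement.}
The theories above compute or bound the profile of a given loss or readout. We know of no earlier lower bound over all positional loss weights. The new results are the flattening criterion, the optimal imbalance with its sharp cube-root law, and the analysis of the multiplicative rule. The tools are classical: convolution inequalities and an Abelian argument for Laplace transforms of nonnegative functions.

\subsection{Mathematical viewpoint}

Let $p\in(0,1]$ be relative position and put $u=\log(1/p)$. Three observations drive the proofs.
\begin{enumerate}[label=(\roman*)]
\item The adjoint of causal averaging is integration, $Jw(u)=\int_0^uw$. In the limit, an $M$-layer network maps the loss weight $w$ to the input adjoint $\sum_{k=0}^Ma_kJ^kw$, with vectors $a_k$ that do not depend on $w$.
\item For a nonzero $w\ge0$, the integral $Jw$ can stay bounded but $J^2w$ cannot.
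\item The local term $a_0w$ responds to the height of $w$, while the other terms respond to its integral. Supervising a short suffix therefore weakens the causal cone, at the price of concentrating influence on that suffix. Balancing the two effects gives the cube root.
\end{enumerate}

\subsection{Contributions}

At context length $L$, let the \emph{imbalance} $D_L(w)$ be one plus the squared $L^2$ distance between the influence density and the uniform density. Let $r$ be the largest $k$ with $a_k\ne0$, and let $\sigma$ be the size of the label noise in $a_0$. Call the network \emph{aligned} if $\langle a_k,a_l\rangle\ge0$ for all $k,l$. Definition~\ref{def:kernel} makes these notions precise and introduces the cone strength $k_4$.

\begin{theorem}[Main conclusions]\label{thm:main}
Fix a network as in Section~\ref{sec:notation} and a source satisfying Assumption~\ref{ass:mixing}, and suppose $\sigma>0$. The limits
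\[
D_0:=\lim_{L\to\infty}D_L(1),\qquad
D_*:=\lim_{L\to\infty}\ \inf_{w\in\R_+^L}D_L(w)
\]
exist and have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $D_*=1$ if and only if $r\le1$.
\item For aligned networks, $D_*$ is within absolute constant factors of $\min\{D_0,(1+k_4)^{4/3}\}$. Uniformly over these networks and sources,
\[
D_*\ge\bigl(3\cdot2^{-10/3}-o(1)\bigr)D_0^{1/3}\qquad\text{as }D_0\to\infty.
\]
\item The last bound is asymptotically attained by aligned one-head networks of width four on an i.i.d.\ binary source. Without alignment, $D_*$ can stay bounded while $D_0\to\infty$.
\item If each loss term has nonzero gradient energy at its own token, the small-step, unclipped multiplicative rule converges for every $L$. For aligned networks its limits $w^L$ satisfy $\liminf_LD_L(w^L)\ge9^{-4}D_0$.
\end{enumerate}
\end{theorem}

The obstruction in (i) is typical for $M\ge2$. If the activation is analytic, the width is at least three, and the current token does not determine the next one, then $\sigma>0$ and $r=M$ for almost every parameter (Corollary~\ref{cor:generic}).

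\paragraph{Organization of the paper.}
Section~\ref{sec:limit} reduces the finite-token problem to a variational problem on the half-line and treats retraining. Section~\ref{sec:reweighting} proves the lower bounds, constructs the examples, and analyzes the multiplicative rule. Section~\ref{sec:conclusion} discusses limitations.

\section{Reweighted Adjoints in the Long-Context Limit}\label{sec:limit}

\subsection{Notation convention}\label{sec:notation}

Let $\xi_1,\xi_2,\dots$ be random tokens from a finite vocabulary, and write $Z_i=(\xi_i,\xi_{i+1})$.

\begin{assumption}[Mixing source]\label{ass:mixing}
The sequence $(\xi_i)$ is stationary, and
\[
\bar c_L:=\frac1L\sum_{n=0}^{L-1}\max_z
\bigl|\operatorname{Cov}(\one_{\{Z_1=z\}},\one_{\{Z_{1+n}=z\}})\bigr|\longrightarrow0.
\]
\end{assumption}

This holds for every weakly mixing source, including i.i.d.\ tokens and stationary irreducible aperiodic Markov chains.

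The network is that of \cite[Section~2.2]{hy}, with step sizes absorbed into the parameters. The input is an embedding $X_0(i)=x_0(\xi_i)\in\R^{d_x}$, with no positional encoding. For $1\le k\le M$,
\[
\widetilde X=X_{k-1}+\mathrm{Attn}_k(X_{k-1}),\qquad
X_k=\widetilde X+\mathrm{FNN}_k(\widetilde X).
\]
Here $\mathrm{Attn}_k$ is multi-head causal softmax attention and $\mathrm{FNN}_k$ is a tokenwise feed-forward map with a $C^2$ activation. Both act on layer-normalized states, with variance regularizer $\eta_{\rm LN}>0$. The loss $\ell_i$ is the cross-entropy of the logits $W_{\rm out}X_M(i)$ against $\xi_{i+1}$. The vector $\vartheta$ collects all parameters, including the embedding.

For deterministic weights $w\in\R_+^L$, the influence, its density, and the imbalance are
\begin{equation}\label{eq:influence}
I_j(w)=\E\Bigl\|\sum_{i=j}^Lw_i\nabla_{X_0(j)}\ell_i\Bigr\|^2,\qquad
m_j=\frac{I_j}{L^{-1}\sum_iI_i},\qquad
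D_L(w)=\frac1L\sum_{j=1}^Lm_j^2.
\end{equation}
We set $D_L(w)=\infty$ if all $I_j$ vanish. The quantity $D_L-1$ is $\mathcal E_{\rm inf}$ of \cite[Section~4]{hy}. As in that section, the weights enter the terminal adjoint.

We identify a vector in $\R^L$ with the step function on the cells $((j-1)/L,j/L]$, and regard functions of $p$ as functions of $u=\log(1/p)$. Thus $u=0$ is the end of the context. Write
\[
\|f\|_q^q=\int_0^\infty|f(u)|^qe^{-u}\dd u,\qquad Jf(u)=\int_0^uf(t)\dd t.
\]
If $h_w^L$ denotes the step function with values $I_j(w)^{1/2}$, then $D_L(w)=\|h_w^L\|_4^4/\|h_w^L\|_2^4$.

\subsection{The limiting adjoint}

In block $k$, let $\nu_i$ be the empirical measure of $X_{k-1}(1),\dots,X_{k-1}(i)$ and put $x=X_{k-1}(i)$. A head with score $S$ and value map $V$ outputs
\[
\overline V=\int A(x,y)V(y)\,\nu_i(\mathrm dy),\qquad
A(x,y)=\frac{e^{S(x,y)}}{\int e^{S(x,y')}\nu_i(\mathrm dy')}.
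\]
Its derivative with respect to $y=X_{k-1}(j)$, for $j\le i$, is
\[
i^{-1}A(x,y)\bigl[DV(y)+(V(y)-\overline V)\nabla_yS(x,y)^\top\bigr].
\]
When $j=i$ there is also the query term $\int A\,(V-\overline V)\nabla_xS^\top\dd\nu_i$. The whole block therefore has the form
\begin{equation}\label{eq:block}
X_k(i)=\Psi_k(x,\nu_i),\qquad
\frac{\partial X_k(i)}{\partial X_{k-1}(j)}
=\one_{\{i=j\}}B_k(x,\nu_i)+\frac1iG_k(x,y,\nu_i).
\end{equation}
This is the finite-token version of the splitting in \cite[Section~3.3]{hy}. Layer normalization bounds the states uniformly in $i$ and keeps the denominator of $A$ away from zero. Hence, on the relevant bounded sets, $\Psi_k,B_k,G_k$ are bounded and Lipschitz in $x,y,\vartheta$, and in $\nu$ for the $1$-Wasserstein distance.

Define limiting states recursively by $x_k(\cdot)=\Psi_k(x_{k-1}(\cdot),\mu_{k-1})$, where $\mu_k$ is the law of $x_k(\xi_1)$. Let $\mathcal H$ be the finite-dimensional space of $\R^{d_x}$-valued functions of $z=(z_1,z_2)$ in the support of $Z_1$, with norm $|f|^2=\E\|f(Z_1)\|^2$. Define $g\in\mathcal H$ and operators on $\mathcal H$ by
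\begin{align*}
g(z)&=W_{\rm out}^\top\bigl(\operatorname{softmax}(W_{\rm out}x_M(z_1))-e_{z_2}\bigr),\\
(\mathcal B_kf)(z)&=B_k(x_{k-1}(z_1),\mu_{k-1})^\top f(z),\\
(\mathcal G_kf)(z)&=\E\bigl[G_k(x_{k-1}(\xi_1),x_{k-1}(z_1),\mu_{k-1})^\top f(Z_1)\bigr],
\end{align*}
where $e_{z_2}$ is the one-hot vector of $z_2$.

\begin{definition}[Cone kernel]\label{def:kernel}
Define $a_0,\dots,a_M\in\mathcal H$ and the kernel $K$ by
\[
\sum_{k=0}^Ma_k\zeta^k=(\mathcal B_1+\zeta\mathcal G_1)\cdots(\mathcal B_M+\zeta\mathcal G_M)g,
\qquad
K(u)=\sum_{k=1}^Ma_k\frac{u^{k-1}}{(k-1)!}\quad(u\ge0),
\]
with $K(u)=0$ for $u<0$. The limiting adjoint and its imbalance are
\[
P_w=\sum_{k=0}^Ma_kJ^kw=a_0w+K*w,\qquad D(w)=\frac{\|P_w\|_4^4}{\|P_w\|_2^4}.
\]
The \emph{label noise} $\sigma$ is the distance from $a_0$ to the functions of $z_1$ alone. When $\sigma>0$, set $r=\max\{k:a_k\ne0\}$ and $k_q=\|K\|_q/|a_0|$. The network is \emph{aligned}, for the given source, if $\langle a_k,a_l\rangle\ge0$ for all $0\le k,l\le M$.
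\end{definition}

Alignment plays the role of the non-cancellation hypothesis in \cite[Proposition~3.4]{hy}. Each $\mathcal G_k$ produces a function of $z_1$ alone, and each $\mathcal B_k$ preserves such functions. So $a_1,\dots,a_M$ depend only on $z_1$, and
\begin{equation}\label{eq:noise}
|P_w(u)|\ge\sigma w(u).
\end{equation}
The inequalities of Minkowski and Young give, for $w\ge0$,
\begin{equation}\label{eq:minkowski}
\|K*w\|_q\le\|K\|_q\int_0^\infty e^{-t/q}w(t)\dd t,\qquad \|Jw\|_q\le q\|w\|_q.
\end{equation}
In particular, $w\mapsto P_w$ is bounded on $L^4$.

\begin{theorem}[Long-context limit, uniformly in the weights]\label{thm:limit}
Suppose Assumption~\ref{ass:mixing} holds. Compute $h_w^L$ with parameters $\vartheta_L\to\vartheta$, and $P_w$ with $\vartheta$. For every $T<\infty$ there are numbers $\varepsilon_L(T)\to0$ such that, for all $w\in\R_+^L$,
\begin{equation}\label{eq:uniform}
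\bigl|h_w^L(u)-|P_w(u)|\bigr|\le\varepsilon_L(T)\bigl(w(u)+\|w\one_{[0,u]}\|_2\bigr),
\qquad 0\le u\le T.
\end{equation}
Moreover, $h_w^L(u)\le C\|w\|_\infty(1+u)^M$ for all $u\ge0$, with $C$ independent of $L$ and $w$.
\end{theorem}

Appendix~\ref{app:limit} contains the proof. The estimate \eqref{eq:uniform} excludes the first tokens. The next result shows that optimal weights gain nothing from them.

\begin{proposition}[Convergence of the optimal imbalance]\label{prop:transfer}
In the setting of Theorem~\ref{thm:limit}, suppose $\sigma>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $D_L(w^L)$ is bounded along a subsequence, then along it there are $\tau_L\to\infty$ such that
\[
D(w^L\one_{[0,\tau_L]})\le D_L(w^L)+o(1),
\]
and \eqref{eq:uniform} holds on $[0,\tau_L]$ with a factor tending to zero.
\item The limits in Theorem~\ref{thm:main} exist, with $D_0=D(1)$ and $D_*=\inf\{D(w):0\le w\in L^4,\ w\ne0\}$.
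\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $w=w^L$ and $h=h_w^L$, and scale $w$ so that $\|h\|_2=1$. Then $\|h\|_4$ is bounded. Choose $n=n_L\to\infty$ so slowly that $\varepsilon:=\varepsilon_L(2n)\to0$, and put $\bar v=w\one_{[0,2n]}$. By \eqref{eq:noise} and \eqref{eq:uniform},
\[
\sigma\|\bar v\|_4\le\|h\|_4+2\varepsilon\|\bar v\|_4,
\]
so $\|\bar v\|_4$ is bounded for large $L$.

For $\tau\le2n$ let $v=w\one_{[0,\tau]}$. Then $P_v=P_w$ on $[0,\tau]$. The function $\psi(t)=\|K\one_{(t,\infty)}\|_4$ is integrable on $(0,\infty)$, and Minkowski's inequality gives
\[
\|P_v\one_{(\tau,\infty)}\|_4\le\int_0^\tau\psi(\tau-t)e^{-t/4}\bar v(t)\dd t.
\]
By Young's inequality, the right side has norm at most $\|\bar v\|_4\int_0^\infty\psi$ in $L^4(\mathrm d\tau)$. It is therefore $O(n^{-1/4})$ at some $\tau=\tau_L\in[n,2n]$. For this choice, \eqref{eq:uniform} shows that $|P_v|-h\one_{[0,\tau]}\to0$ in $L^4$. Also $\|h\one_{(\tau,\infty)}\|_2\le e^{-\tau/4}\|h\|_4\to0$. Hence $\|P_v\|_2\to1$ and $\|P_v\|_4\le\|h\|_4+o(1)$.

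(b) Let $w\ge0$ be nonzero and continuous in $p\in[0,1]$, and let $w^L$ be its vector of samples. Theorem~\ref{thm:limit} and dominated convergence give $D_L(w^L)\to D(w)$. Such $w$ are dense among nonnegative $L^4$ functions, and $D$ is continuous away from zero by \eqref{eq:noise} and \eqref{eq:minkowski}. Thus $\limsup_L\inf D_L\le\inf D$. Part (a) gives the matching lower limit.
\end{proof}

\subsection{Training with reweighted losses}

Algorithm~2 of \cite{hy} also trains the network between weight updates. Let $R_i(\vartheta)=\E\ell_i$, and let $R_\infty(\vartheta)$ be the risk of the logits $W_{\rm out}x_M(\xi_1)$ against $\xi_2$.

\begin{proposition}[The trained network does not depend on the weights]\label{prop:training}
Suppose Assumption~\ref{ass:mixing} holds. Let $w^L(s)\in\R_+^L$ be measurable schedules with $\|w^L(s)\|_1=1$ and $\sup_{L,s}\|w^L(s)\|_2<\infty$. From a common initial point, let
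\[
\dot\vartheta_s^L=-\frac1L\sum_{i=1}^Lw_i^L(s)\nabla R_i(\vartheta_s^L),
\qquad \dot\vartheta_s=-\nabla R_\infty(\vartheta_s).
\]
Then $\vartheta_s^L\to\vartheta_s$ uniformly on bounded intervals of $s$.
\end{proposition}

\begin{proof}
Each block is a $C^2$ function of $\vartheta$, of the state at $i$, and of averages over $j\le i$ of smooth functions. By induction on $k$, the first two parameter derivatives of $X_k(i)$ are bounded on compact parameter sets, uniformly in $i$ and in the tokens. The forward step of Appendix~\ref{app:limit} gives $R_i\to R_\infty$ pointwise. By Arzel\`a--Ascoli, $\nabla R_i\to\nabla R_\infty$ locally uniformly, and $\nabla R_\infty$ is locally Lipschitz.

By Cauchy--Schwarz, the two vector fields differ by at most
\[
\|w^L(s)\|_2\Bigl(\frac1L\sum_{i=1}^L\|\nabla R_i-\nabla R_\infty\|^2\Bigr)^{1/2},
\]
which tends to zero locally uniformly. The limiting flow exists for all $s\ge0$, because $R_\infty\ge0$ gives $\|\vartheta_s-\vartheta_0\|^2\le sR_\infty(\vartheta_0)$. Gronwall's inequality on a neighborhood of its trajectory finishes the proof.
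\end{proof}

The clipped weights of Algorithm~2 satisfy the hypothesis. After a fixed training time $s$, the least achievable imbalance therefore tends to $D_*$ evaluated at $\vartheta_s$, whatever schedule was used. If influence is measured with the unweighted loss instead, the imbalance tends to $D_0$ at $\vartheta_s$, and reweighting has no effect. We fix $\vartheta$ from now on.

\section{Lower Bounds and Optimal Positional Weights}\label{sec:reweighting}

In this section Assumption~\ref{ass:mixing} holds. Whenever $\sigma>0$, we rescale the loss so that $|a_0|=1$. This changes none of the imbalances and gives $k_q=\|K\|_q$.

\subsection{Reweighting cancels exactly one causal averaging}

Without reweighting, $|P_1(u)|\sim|a_r|u^r/r!$ as $u\to\infty$, that is, toward the start of the context. Nonnegative weights can lower this exponent by one and no more.

\begin{theorem}[Flattening criterion]\label{thm:flat}
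Suppose $\sigma>0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $r\ge1$, every locally integrable $w\ge0$ on $[0,\infty)$ satisfies
\[
\operatorname*{ess\,lim\,sup}_{u\to\infty}\frac{|P_w(u)|}{u^{r-1}}
\ge\frac{|a_r|}{(r-1)!}\int_0^\infty w(u)\dd u.
\]
Equality holds when $w$ has bounded support.
\item If $r\le1$, a bounded $w\ge0$ achieves $|P_w|\equiv1$. If $r\ge2$, then $D_*>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose $|P_w(u)|\le bu^{r-1}$ for almost every $u\ge u_0$. By \eqref{eq:noise}, the transform $\widehat w(\gamma)=\int_0^\infty e^{-\gamma u}w(u)\dd u$ is finite for every $\gamma>0$. The transform of $P_w$ is $\widehat w(\gamma)\sum_ka_k\gamma^{-k}$, so
\[
\widehat w(\gamma)\Bigl|\sum_{k=0}^ra_k\gamma^{r-k}\Bigr|
\le\gamma^r\int_0^{u_0}|P_w|\dd u+b\,(r-1)!.
\]
Letting $\gamma\downarrow0$ gives $|a_r|\int w\le b\,(r-1)!$ by monotone convergence. If $w\neq0$ has bounded support, then beyond that support $P_w$ is a polynomial with leading term $a_ru^{r-1}\int w/(r-1)!$.

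(b) For $r=0$ take $w=1$. Let $r=1$. For $0\le W<1/|a_1|$, the quadratic $y\mapsto|a_0y+a_1W|^2-1$ is negative at zero. It therefore has a unique positive root $\varphi(W)$, which is smooth in $W$ and at most $1/\sigma$. Solve $W'=\varphi(W)$ with $W(0)=0$. If $W$ reaches $1/|a_1|$, keep it constant afterward. Then $w=W'$ satisfies $|P_w|\equiv1$.

Let $r\ge2$, and suppose $D(w_n)\to1$ with $\|P_{w_n}\|_2=1$. Then
\[
\bigl\||P_{w_n}|-1\bigr\|_2^2\le\bigl\||P_{w_n}|^2-1\bigr\|_2^2=D(w_n)-1\longrightarrow0.
\]
By \eqref{eq:noise}, a subsequence of $w_n$ converges weakly in $L^4$ to some $w\ge0$. Then $P_{w_n}\to P_w$ weakly, so $|P_w|\le1$ almost everywhere. Part (a) forces $w=0$. Since $w_n\ge0$, weak convergence to zero implies $\|w_n\|_1\to0$. The kernel is bounded on $[0,1]$, so $\int_0^1|P_{w_n}|\dd u\to0$. This contradicts $|P_{w_n}|\to1$.
\end{proof}

The obstruction comes from the sign constraint. For the signed weights $w_n=\operatorname{sign}\sin(nu)$, dominated convergence gives $K*w_n\to0$ in $L^4$, and hence $D(w_n)\to1$.

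\subsection{The optimal imbalance and the cube-root law}

\begin{proposition}[Cone inequalities]\label{prop:cone}
Suppose $\sigma>0$ and the network is aligned. For $0\le w\in L^4$, put $W=Jw$ and $F=K*w$. Then $|K|$ is nondecreasing, $|P_w|^2\ge w^2+|F|^2$, and
\begin{equation}\label{eq:cone}
\|F\|_q\ge k_q\|W\|_q\quad(q=2,4),\qquad
\|F\|_2\le\tfrac65k_2\|W\|_4,\qquad
\|w\|_1\le\|W\|_4.
\end{equation}
\end{proposition}

\begin{proof}
Alignment gives $\langle a_0,F\rangle\ge0$, which proves the pointwise inequality. It also makes $\langle K(x),K(y)\rangle$ nonnegative and nondecreasing in each variable on $\R^2$. Expand $|F|^2$ as a double integral and $|F|^4$ as a product of two such integrals. For $q=2,4$ this yields
\[
|F(u)|^q\ge\int_{\R_+^q}|K(u-\max_it_i)|^q\prod_{i=1}^qw(t_i)\dd t_i.
\]
Integration against $e^{-u}\dd u$ gives
\[
\|F\|_q^q\ge k_q^q\int_{\R_+^q}e^{-\max_it_i}\prod_{i=1}^qw(t_i)\dd t_i=k_q^q\|W\|_q^q.
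\]
Next, by \eqref{eq:minkowski}, Fubini's theorem and H\"older's inequality,
\[
\|F\|_2\le k_2\int_0^\infty e^{-t/2}w\dd t
=\frac{k_2}2\int_0^\infty e^{-t/2}W\dd t
\le\frac{3^{3/4}}2k_2\|W\|_4,
\]
and $3^{3/4}/2<6/5$. Finally, $\|w\|_1=\|W\|_1\le\|W\|_4$.
\end{proof}

For $w=1$ we have $W(u)=u$, so Proposition~\ref{prop:cone} and \eqref{eq:minkowski} give
\begin{equation}\label{eq:D0}
\frac{1+24k_4^4}{(1+2k_2)^4}\le D_0\le\frac{(1+4k_4)^4}{(1+2k_2^2)^2}.
\end{equation}
Write $c_*=3\cdot2^{-2/3}$, and let $\asymp$ denote equality up to absolute constant factors.

\begin{theorem}[Optimal reweighting of aligned networks]\label{thm:cube}
Suppose $\sigma>0$ and the network is aligned. All implied constants below are absolute.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $K\ne0$, then
\begin{equation}\label{eq:lower}
D_*^{-1/4}\le c_*^{-1/4}k_4^{-1/3}+\frac{6k_2}{5k_4}.
\end{equation}
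\item If $k_4\ge1$ and $\theta=(2k_4^4)^{-1/3}$, the suffix weight $\one_{[0,\theta]}$ satisfies
\[
D(\one_{[0,\theta]})\le\bigl(1+O(k_4^{-1/3})\bigr)c_*k_4^{4/3}.
\]
\item $D_*\asymp\min\{D_0,(1+k_4)^{4/3}\}$, and
\begin{equation}\label{eq:cube}
D_*\ge\bigl(1-O(D_0^{-1/6})\bigr)\,3\cdot2^{-10/3}D_0^{1/3}.
\end{equation}
\end{enumerate}
\end{theorem}

Up to an absolute constant, it is therefore optimal either to leave the loss unweighted or to supervise only a suffix.

\begin{proof}
(a) Let $0\le w\in L^4$ and $N=\|Jw\|_4$. Proposition~\ref{prop:cone} and the arithmetic--geometric mean inequality give
\[
\|P_w\|_4^4\ge\tfrac12\|w\|_4^4+\tfrac12\|w\|_4^4+k_4^4N^4
\ge c_*k_4^{4/3}\bigl(N^{1/3}\|w\|_4^{2/3}\bigr)^4.
\]
By H\"older's inequality, $\|w\|_2\le\|w\|_1^{1/3}\|w\|_4^{2/3}\le N^{1/3}\|w\|_4^{2/3}$. Hence
\[
\|w\|_2\le c_*^{-1/4}k_4^{-1/3}\|P_w\|_4,\qquad
\|K*w\|_2\le\tfrac65k_2N\le\frac{6k_2}{5k_4}\|P_w\|_4.
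\]
The sum of the two left sides is at least $\|P_w\|_2$, which proves \eqref{eq:lower}.

(b) Let $w=\one_{[0,\theta]}$ and $\rho=1-e^{-\theta}$. Since $|K|$ is nondecreasing, $|K*w|\le\theta|K|$. Thus
\[
\|P_w\|_4^4\le\rho\bigl(1+\theta|K(\theta)|\bigr)^4+\theta^4k_4^4,
\qquad \|P_w\|_2^2\ge\rho.
\]
Monotonicity also gives $|K(\theta)|\le e^{\theta/4}k_4$, so $\theta|K(\theta)|=O(k_4^{-1/3})$. The claim follows from $\theta/\rho=1+O(\theta)$ and $\theta^{-1}+\theta^2k_4^4=c_*k_4^{4/3}$.

(c) By \eqref{eq:D0}, $D_0^{1/4}\asymp(1+k_4)/(1+k_2)$. If $k_4\le1$, then $1\le D_*\le D_0\le5^4$. If $k_4\ge1$, part (a) gives $D_*^{-1/4}=O(k_4^{-1/3}+D_0^{-1/4})$. Part (b) and $D_*\le D_0$ give the matching bound.

For \eqref{eq:cube} we may assume $\Delta:=D_0^{1/4}\ge2$. The upper bound in \eqref{eq:D0} implies $(\Delta-1)\max\{1,k_2\}\le4k_4$. Substitution in \eqref{eq:lower} yields
\[
D_*^{-1/4}\le c_*^{-1/4}\Bigl(\frac4{\Delta-1}\Bigr)^{1/3}+\frac5{\Delta-1}
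=c_*^{-1/4}\Bigl(\frac4\Delta\Bigr)^{1/3}\bigl(1+O(\Delta^{-2/3})\bigr).
\]
Since $c_*4^{-4/3}=3\cdot2^{-10/3}$, this proves \eqref{eq:cube}.
\end{proof}

\subsection{Explicit networks and sharpness}

\begin{proposition}[Every real polynomial is a cone kernel]\label{prop:realize}
Let the tokens be i.i.d.\ on $\{1,2\}$ with $\mathbb P(\xi_1=1)=1/4$. For any real $\kappa_1,\dots,\kappa_M$, there is an $M$-layer, one-head network with $d_x=4$ and $\sigma>0$ such that
\[
\frac{K(u)}{|a_0|}=e\sum_{k=1}^M\kappa_k\frac{u^{k-1}}{(k-1)!}
\]
for a unit vector $e$. It is aligned if all $\kappa_k\ge0$.
\end{proposition}

\begin{proof}
Factor $1+2\sum_k\kappa_k\zeta^k=\prod_{k=1}^M(1+\lambda_k\zeta)$ with $\lambda_k\in\mathbb C$. Choose a unit vector $x\perp(1,1,1,1)$. Let $E$ be the plane orthogonal to both vectors, with orthogonal projection $\Pi$. Identify $E$ with $\mathbb C$, let $e$ correspond to $1$, and let $\Lambda_k$ be multiplication by $\lambda_k$.

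Embed the two tokens as $\pm x$, and use layer normalization with unit gain and zero bias. With $b=(1/4+\eta_{\rm LN})^{1/2}$,
\[
\Pi\,\mathrm{LN}(\pm x)=0,\qquad \Pi\,D\mathrm{LN}(\pm x)=b^{-1}\Pi.
\]
In block $k$ take $W_Q=W_K=0$, $\mathrm{FNN}_k=0$, and $W_OW_V=b\Lambda_k^\top\Pi$. All attention outputs vanish, so the states remain $\pm x$. In \eqref{eq:block}, $B_k$ is the identity and $G_k=\Lambda_k^\top\Pi$.

Take the logits to be $(\langle e,X_M(i)\rangle,0)$. Then $g(z)=(\frac12-\one_{\{z_2=1\}})e$, whose mean is $e/4$. Therefore
\[
\sum_{k=0}^Ma_k\zeta^k=g+\Bigl(\prod_{k=1}^M(1+\lambda_k\zeta)-1\Bigr)\frac e4.
\]
Before rescaling the loss, we thus have $|a_0|=1/2$, $\sigma^2=3/16$, and $a_k=\kappa_ke/2$ for $k\ge1$. Finally, $\langle a_0,a_k\rangle=\kappa_k/8$ and $\langle a_k,a_l\rangle=\kappa_k\kappa_l/4$ for $k,l\ge1$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
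Among the networks of Proposition~\ref{prop:realize} there are
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item aligned networks with $D_0\to\infty$ and $D_*/D_0^{1/3}\to3\cdot2^{-10/3}$;
\item networks with $D_0\to\infty$ and $D_*$ bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $K(u)=b_nu^ne$, with $b_n>0$ chosen so that $k_2k_4=1$. Since $(k_4/k_2)^4=\binom{4n}{2n}$, we have $k_2\to0$ and $k_4\to\infty$ as $n\to\infty$. Now $P_1=a_0+JK$, where
\[
\|JK\|_2\le2k_2\to0,\qquad
\frac{\|JK\|_4}{k_4}=\frac1{n+1}\Bigl(\frac{(4n+4)!}{(4n)!}\Bigr)^{1/4}\to4.
\]
Hence $D_0\sim(4k_4)^4$. Parts (a) and (b) of Theorem~\ref{thm:cube} give $D_*\sim c_*k_4^{4/3}$.

(b) For $0<\beta<1/4$, consider first the scalar kernel $\exp(\beta u)\cos(2\pi u)$, multiplied by the unit vector $e$. Its integral from $0$ to $u$ is
\[
\operatorname{Re}\frac{\exp((\beta+2\pi\mathrm i)u)-1}{\beta+2\pi\mathrm i}.
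\]
As $\beta\uparrow1/4$, this function stays bounded in $L^2$ and its $L^4$ norm diverges. So $D(1)\to\infty$. The weight $w=\exp(\beta u)\one_{[0,1]}$, however, gives
\[
P_w(u)=w(u)\Bigl(a_0+\frac{\sin(2\pi u)}{2\pi}\,e\Bigr),
\]
and $D(w)$ is bounded uniformly in $\beta$.

For fixed $\beta$, both $D(1)$ and $D(w)$ are continuous in $K\in L^4$ by \eqref{eq:minkowski}. Polynomials are dense in $L^4(e^{-u}\dd u)$, because this measure has an exponential moment. Approximate the kernel by a polynomial and apply Proposition~\ref{prop:realize}, in which $a_0$ does not depend on the polynomial.
\end{proof}

\begin{remark}[The Ces\`aro flow]
Taking $\lambda_k=\alpha/M>0$ in the construction gives the propagator of \cite[Section~4]{hy} with scalar feature mixing. As $M\to\infty$, $|K|$ increases to
\[
\frac12\sum_{k\ge1}\frac{\alpha^ku^{k-1}}{k!\,(k-1)!},
\]
which is half the Bessel kernel of \cite{dgr}. The series is at most $\alpha\exp(2\sqrt{\alpha u})$, and equals $\alpha\exp((2+o(1))\sqrt{\alpha u})$ as $\alpha u\to\infty$. Since $\max_u(2\sqrt{\alpha u}-u/q)=q\alpha$, Laplace's method gives $k_q=\exp((q+o(1))\alpha)$. Thus, as $M\to\infty$ and then $\alpha\to\infty$,
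\[
D_0=\exp\bigl((8+o(1))\alpha\bigr),\qquad D_*=\exp\bigl((16/3+o(1))\alpha\bigr).
\]
\end{remark}

\begin{corollary}[Typical networks cannot be flattened]\label{cor:generic}
Suppose the activation is real analytic, $d_x\ge3$, $M\ge2$, and $\xi_2$ is not almost surely a function of $\xi_1$. Then $\sigma>0$, $r=M$ and $D_*>1$ for Lebesgue-almost every $\vartheta$. For each fixed $s$, the same holds at the trained parameter $\vartheta_s$ of Proposition~\ref{prop:training}, for almost every initialization.
\end{corollary}

\begin{proof}
Both $\sigma^2$ and $|a_M|^2$, before rescaling, are real-analytic functions of $\vartheta$. It suffices to find one parameter at which they are nonzero. Choose a token, called $1$, such that $\one_{\{\xi_2=1\}}$ is not a function of $\xi_1$. Repeat the construction of Proposition~\ref{prop:realize} in $\R^{d_x}$ with $E=\R e$, $b=(1/d_x+\eta_{\rm LN})^{1/2}$, all $\lambda_k=1$, one active head, and every token embedded as $x$.

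Give token $1$ the logit $\langle e+\beta x,X_M(i)\rangle$ and all other tokens the logit zero. Let $q$ be the resulting probability of token $1$. Then
\[
a_0(z)=(q-\one_{\{z_2=1\}})(e+\beta x),\qquad a_M=(q-\mathbb P(\xi_2=1))e.
\]
So $\sigma>0$, and $a_M\ne0$ for a suitable $\beta$. Theorem~\ref{thm:flat} gives the first claim. The flow map $\vartheta_0\mapsto\vartheta_s$ is a local diffeomorphism, so preimages of null sets are null.
\end{proof}

\subsection{The multiplicative rule}

With a uniform target and no clipping, Algorithm~2 of \cite{hy} multiplies $w_j$ by $\exp(\eta(1-m_j))$ and rescales the weights to mean one. For a fixed network and exact influences, its small-step limit is
\begin{equation}\label{eq:rule}
\dot w_j=w_j\Bigl(\frac1L\sum_{i=1}^Lw_im_i(w)-m_j(w)\Bigr).
\end{equation}
Causality makes this system triangular after a change of variables.

\begin{theorem}[Convergence and suboptimality]\label{thm:rule}
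Suppose $A_j:=\E\|\nabla_{X_0(j)}\ell_j\|^2>0$ for every $j$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $L$, each solution of \eqref{eq:rule} with positive initial weights of mean one converges. Its limit $w^L$ has $w^L_L>0$, and
\begin{equation}\label{eq:equilibrium}
I_j(w^L)\ge I_L(w^L)\ \text{ for all }j,\quad\text{with equality whenever }w_j^L>0.
\end{equation}
\item If $\sigma>0$ and the network is aligned, then $\liminf_LD_L(w^L)\ge9^{-4}D_0$.
\item If also $r\ge2$, there is $p_0>0$ such that, for each $\delta\in(0,p_0)$ and all large $L$, $w^L$ vanishes at all relative positions in $[\delta,p_0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $y_j=w_j/w_L$. The density is invariant under scaling of $w$, and $I_L(y)=A_L$. Hence
\[
\dot y_j=\frac{y_j(A_L-I_j(y))}{\bar I(y)},\qquad
\bar I(y):=\frac1L\sum_iI_i(y)\ge\frac{A_L}L.
\]
Consider the system without the denominator. By \eqref{eq:influence}, $I_j(y)=A_jy_j^2+b_jy_j+c_j$, where $b_j$ and $c_j$ are polynomials in $y_{j+1},\dots,y_L$. We use downward induction from $y_L=1$. Suppose the later coordinates exist for all time and converge. Then $b_j$ and $c_j$ converge. Since $A_j>0$, the coordinate $y_j$ stays positive and bounded.

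If $y_j$ did not converge, it would cross every level in some interval infinitely often in both directions. Choose such a level that is not a zero of the limiting cubic vector field. At that level $\dot y_j$ eventually has a fixed sign, a contradiction.

So $y_j$ converges to a zero of the limiting field. If this limit is positive, then $I_j=A_L$ in the limit. If it is zero, then $I_j\ge A_L$ in the limit, since otherwise $\log y_j$ would eventually increase. Along the trajectory $\bar I$ lies between two positive constants, so restoring the denominator only changes the time scale.

(b) Pass to a subsequence realizing the lower limit, which we may assume finite. Scale $w^L$ so that $I_L=1$. Let $v=w^L\one_{[0,\tau_L]}$ be given by Proposition~\ref{prop:transfer}(a), and put $N=\|Jv\|_4$. On the support of $v$ we have $h^L_{w^L}=1$, and $v\le|P_v|$ by alignment. So \eqref{eq:uniform} gives $\|v\|_\infty\le1+o(1)\|v\|_\infty$. Consequently
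\begin{equation}\label{eq:floor}
\|v\|_\infty\le1+o(1),\qquad
|P_v|=h^L_{w^L}+o(1)\ge1-o(1)\quad\text{uniformly on }[0,\tau_L].
\end{equation}
By \eqref{eq:cone}, $1-o(1)\le\|P_v\|_1\le(1+\frac65k_2)N$. Using this and then Cauchy--Schwarz,
\[
\|P_v\|_2\le\|v\|_\infty+\tfrac65k_2N
\le(1+o(1))\bigl(1+\tfrac{12}5k_2\bigr)N
\le(2+o(1))(1+2k_2^2)^{1/2}N.
\]
Also $\|P_v\|_4\ge k_4N$. Together with \eqref{eq:D0} and $D(v)\ge1$, this gives
\[
D_0^{1/4}\le1+\frac{4k_4}{(1+2k_2^2)^{1/2}}\le(9+o(1))D(v)^{1/4}.
\]
The claim follows from $D(v)\le D_L(w^L)+o(1)$.

(c) The derivation of \eqref{eq:floor} applies along the full sequence when $\tau_L$ is replaced by any fixed $T\ge1$. With $W=Jv$,
\[
1-o(1)\le\int_0^1|P_v|\dd u\le(1+|K(1)|)W(1).
\]
The monotonicity used in Proposition~\ref{prop:cone} gives $|P_v(u)|\ge W(1)|K(u-1)|$. Since $r\ge2$, there is $u_0$ with $|K(u_0-1)|\ge2(1+|K(1)|)$. For $T>u_0$, it follows that $h^L_{w^L}\ge2-o(1)$ on $[u_0,T]$. By \eqref{eq:equilibrium}, $w^L$ vanishes there for large $L$. Take $p_0=e^{-u_0}$ and $T=\log(1/\delta)$.
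\end{proof}

For the aligned networks of Proposition~\ref{prop:realize}, $\nabla_{X_0(j)}\ell_j=(1+2\sum_k\kappa_kj^{-k})g(Z_j)$, so $A_j>0$. On the networks of Theorem~\ref{thm:sharp}(a), the rule therefore leaves an imbalance of order at least $D_0$, while a suffix weight achieves order $D_0^{1/3}$.

Theorem~\ref{thm:main} now follows from Proposition~\ref{prop:transfer} and Theorems~\ref{thm:flat}, \ref{thm:cube}, \ref{thm:sharp} and~\ref{thm:rule}.

\section{Conclusion and limitations}\label{sec:conclusion}

On long mixing contexts with nondegenerate label noise, nonnegative loss weights can cancel only one causal averaging. For aligned networks, the optimal imbalance is known up to absolute constants, and the cube-root law is sharp including its constant. The rule \eqref{eq:rule} gains at most a constant factor on these networks. When $r\ge2$, it also removes a positive fraction of the context from the loss.

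These results fix the network, or the training time, before the context length grows. They do not cover positional encodings or attention that sharpens with the length, and the extremal examples may need very long contexts. The bounds concern the influence density and its squared distance from uniformity. They do not bound retrieval accuracy or the three-region Lost-in-the-Middle index of \cite{hy}. The lower bounds apply to clipped weights, but convergence is proved only for the unclipped, small-step rule.

It remains open to determine $D_*$ without alignment, to find the optimum when depth and length grow together, and to decide whether the clipped rule with finite steps converges.

\appendix

\section{Proof of the Long-Context Limit}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $\delta=e^{-T}$. Constants and $o(1)$ terms may depend on $\delta$, the source and the parameters, but not on $w$ or on the positions.

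\emph{Forward pass.} First let $\vartheta_L=\vartheta$, so that $X_k(i)$ does not depend on $L$. The frequency of each $z$ among $Z_1,\dots,Z_i$ has variance at most $2\bar c_i$. Hence the token frequencies converge in mean square.

Suppose $\|X_{k-1}(i)-x_{k-1}(\xi_i)\|\to0$ in mean square, which is trivial for $k=1$. The Wasserstein distance from $\nu_i$ to $\mu_{k-1}$ is at most the average of these errors over the first $i$ positions, plus a constant times the frequency error. It therefore tends to zero in mean square. Since $\Psi_k$ is Lipschitz, the same convergence holds for $X_k(i)-x_k(\xi_i)$.

Replacing $\vartheta$ by $\vartheta_L$ changes all states by $O(\|\vartheta_L-\vartheta\|)$. Thus the matrices $B_k,G_k$ in \eqref{eq:block} differ from their values at the limiting states and measures by $o(1)$ in mean square, uniformly for $\delta L\le j\le i\le L$. Likewise $\nabla_{X_M(j)}\ell_j=g(Z_j)+o(1)$ in mean square.

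\emph{Backward pass.} All indices in this step are at least $\delta L$. For $v\in\R^L$ define
\[
S_j(v)=|v_j|+\Bigl(\frac1L\sum_{i>j}v_i^2\Bigr)^{1/2},\qquad
(J_Lv)_j=\sum_{i>j}\frac{v_i}i.
\]
Cauchy--Schwarz and the triangle inequality give
\begin{equation}\label{eq:S}
\sum_{i\ge j}\frac{|v_i|}i\le\delta^{-1}S_j(v),\qquad
S_j(v)\le3cS_j(w)\ \text{ if }|v_i|\le cS_i(w)\text{ for all }i\ge j.
\end{equation}
Call a random sequence \emph{negligible} if its $j$th term has root mean square at most $o(1)S_j(w)$. By \eqref{eq:S} and the boundedness of $B_k,G_k$, the transposed Jacobian of a block maps negligible sequences to negligible sequences.

Let $f\in\mathcal H$, and let $v$ be deterministic with $|v_j|\le CS_j(w)$. We claim that the transposed Jacobian of block $k$ maps the sequence $v_jf(Z_j)$ to
\begin{equation}\label{eq:step}
v_j(\mathcal B_kf)(Z_j)+(J_Lv)_j(\mathcal G_kf)(Z_j)+\text{a negligible sequence}.
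\end{equation}
By the forward step and \eqref{eq:S}, replacing $B_k,G_k$ by their limiting values has negligible cost. So does dropping the diagonal $G_k$ term, which carries the factor $1/j\le1/(\delta L)$. The remaining error is a finite sum over $z$ of bounded random vectors multiplied by
\[
U_{j,z}=\sum_{i>j}\frac{v_i}i\bigl(\one_{\{Z_i=z\}}-\mathbb P(Z_1=z)\bigr).
\]
Stationarity and $2|v_iv_{i'}|\le v_i^2+v_{i'}^2$ give
\[
\E U_{j,z}^2\le\frac{2L\bar c_L}{(\delta L)^2}\sum_{i>j}v_i^2
\le2\delta^{-2}\bar c_LS_j(v)^2.
\]
This proves \eqref{eq:step}. By \eqref{eq:S}, $J_Lv$ again satisfies the hypothesis on $v$.

The terminal adjoint is $w_jg(Z_j)$ plus a negligible sequence. Applying \eqref{eq:step} for $k=M,\dots,1$ shows that the input adjoint is $\sum_k(J_L^kw)_ja_k(Z_j)$ plus a negligible sequence. By stationarity,
\[
\Bigl|I_j(w)^{1/2}-\Bigl|\sum_{k=0}^M(J_L^kw)_ja_k\Bigr|\Bigr|\le o(1)S_j(w).
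\]

\emph{Passage to integrals.} In the coordinate $p$, we have $Jf(p)=\int_p^1f(q)\dd q/q$. Let $p\ge\delta$ lie in cell $j$. The part of the integral within that cell has length at most $1/L$. On each later cell $i$, $|1/q-L/i|\le1/(\delta^2L)$. Induction on $k$, using \eqref{eq:S}, therefore gives
\[
|J^kw(p)-(J_L^kw)_j|\le CS_j(w)/L.
\]
Since $S_j(w)\le w(u)+\|w\one_{[0,u]}\|_2$ at $u=\log(1/p)$, this proves \eqref{eq:uniform}.

Finally, for any $1\le j\le L$, each transposed block Jacobian multiplies the largest adjoint norm over positions $i\ge j$ by at most $C(1+\sum_{i=j}^L1/i)$. This factor is at most $C(2+u)$ on cell $j$, which gives the bound $h_w^L(u)\le C\|w\|_\infty(1+u)^M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{adler} M.~Adler, J.~W.~Byers, and M.~Crovella. Attention mean fields predict average representation dynamics and reveal context-specific computation. arXiv:2609.16382, 2026.

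\bibitem{byrd} J.~Byrd and Z.~C.~Lipton. What is the effect of importance weighting in deep learning? In \emph{ICML}, 2019.

\bibitem{castin} V.~Castin, P.~Ablin, and G.~Peyr\'e. How smooth is attention? In \emph{ICML}, 2024.

\bibitem{chowdhury} B.~D.~Chowdhury. Lost in the middle at birth: An exact theory of Transformer position bias. arXiv:2603.10123, 2026.

\bibitem{dgr} M.~Duerinckx, B.~Geshkovski, and S.~Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

\bibitem{furuya} T.~Furuya, M.~V.~de Hoop, and G.~Peyr\'e. Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055, 2026.

\bibitem{heras} H.~Herasimchyk, R.~Labryga, T.~Prusina, and S.~Laue. A structural theory of position bias in Transformers. arXiv:2602.16837, 2026.

\bibitem{hsieh} C.-Y.~Hsieh et al. Found in the middle: Calibrating positional attention bias improves long context utilization. arXiv:2406.16008, 2024.

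\bibitem{hy} C.~Huan and H.~Yuan. An adjoint-sensitivity framework for lost-in-the-middle phenomena in causal residual Transformers. arXiv:2607.17696, 2026.

\bibitem{liu} N.~F.~Liu et al. Lost in the middle: How language models use long contexts. \emph{Transactions of the Association for Computational Linguistics}, 12, 2024.

\bibitem{ma} Q.~Ma, D.~Wang, J.~Liu, and I.~King. Make position uninformative: Exchangeable self-distillation flattens the lost-in-the-middle curve. arXiv:2611.28638, 2026.

\bibitem{wu} X.~Wu, Y.~Wang, S.~Jegelka, and A.~Jadbabaie. On the emergence of position bias in Transformers. arXiv:2502.01951, 2025.

\end{thebibliography}

\end{document}
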